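\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\reg}{{\rm regret}_T}

\begin{document}
\title{The Feature Complexity of Online and Active Learning\\ with Any Kernel Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online multiple kernel learning (OMKL) with random features is usually charged for every kernel in its dictionary, however much the kernels overlap. We determine what a given dictionary really costs. Consider a learner that requests $m$ labels in $T$ rounds and seeks regret of order $\eps T$ against the best convex combination of the kernels. For every dictionary, in the worst case over feature maps and Lipschitz convex losses, the number of features that it must evaluate per round is
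\[
N(\eps^2)+\frac{S(\eps^2)}{m\eps^2}
\]
up to logarithmic factors, once $m$ exceeds $\eps^{-2}$ by such factors. Here $N$ is an effective dimension and $S$ is a truncated Shtarkov sum, the mass of the smallest envelope of the kernels' feature distributions. For smooth losses the first term becomes $N(\eps)$. The number of kernels enters only through its logarithm, so continuous families are also covered. The lower bound holds for every rule for selecting kernels and labels. When all labels are seen, the Lipschitz bound is attained even against adaptive adversaries. Finally, for continuous spectra, features fixed in advance must pay the product of $N$ and $S$.
\end{abstract}

\section{Introduction}

The accuracy of a kernel method depends on its kernel. Multiple kernel learning lets the data make this choice, by competing with the convex combinations of a dictionary of $P$ kernels \cite{gonen,micchelli}. For data streams, the usual implementation approximates each kernel by its own random features \cite{rahimi}, trains one model per kernel, and aggregates the models \cite{shen}. Its cost is dominated by feature evaluations and is proportional to $P$.

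Hong and Chae \cite{hong} proposed to select both labels and kernels as the stream arrives. They closed by asking how prior knowledge of the dictionary, in particular the dependencies among its kernels, can be used in kernel selection. Behind this is a basic question. A thousand nearly equal kernels should cost less than a thousand unrelated ones. Which property of a dictionary sets its cost?

The known feature counts are expressed through $P$. For regret $\eps T$ with a Lipschitz loss and all labels, the method of \cite{shen} uses about $P/\eps^2$ features per round. Li and Liao \cite{liliao} evaluate one kernel per round, so that about $\eps^{-2}$ features suffice when $T\gtrsim P/\eps^2$. Sampling several kernels per round, as in \cite{liwu}, interpolates between these and leads to about $\eps^{-2}+P/(T\eps^4)$ features. For the square loss, Rokhlin and Gurtovaya \cite{rokhlin} obtain regret $O(\sqrt T\log T)$ from order $P\sqrt T$ features. Ghari and Shen \cite{ghari} use graphs on the kernels, including a similarity graph, to choose which ones to evaluate. To our knowledge, no matching upper and lower bounds were known for a given dictionary.

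{\bf Our contributions:} We show that the cost of every dictionary is the sum of two terms (Theorems~\ref{thm:up} and~\ref{thm:low}). The first is the cost of \emph{representing} a good predictor, and is an effective dimension $N$. The second is the cost of \emph{searching} for its kernel, and equals $S/(m\eps^2)$. The Shtarkov sum $S$ is at most $P$, and can stay bounded as $P\to\infty$. Even for unrelated kernels, the search term is smaller by a factor $\eps^2$ than the one above. We attain the bound by \emph{envelope sampling} (ES): a single set of test features, drawn from the envelope of the dictionary, examines all kernels at once and decides where the predicting features are drawn. We also show that adaptive kernel selection is necessary, since with fixed features the two costs multiply (Theorem~\ref{thm:fix}).

Several ingredients come from earlier work. The Shtarkov sum originates in universal coding \cite{shtarkov}. It and related capacities measure the overlap of experts in bandit problems \cite{mcmahan,eldowa}. Effective dimensions govern random feature approximation of a single kernel \cite{bach}. Our predictor is a cascade as in online gradient boosting \cite{beygelzimer}, built from coin-betting learners \cite{orabona}. Its regret is reduced in repeated passes, an idea also used in \cite{peng}. The kernel weights follow the Prod rule \cite{prod}, and feedback is controlled by the description-length argument of adaptive data analysis \cite{dwork}. Label subsampling and the testing step of our lower bound follow \cite{label,seldin}.

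Section~\ref{sec:pre} defines $N$ and $S$, and Section~\ref{sec:alg} gives the problem and the algorithms. Section~\ref{sec:reg} states and proves the theorems. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} concludes.

{\em Notations:} We write $[n]=\{1,\dots,n\}$. For measures, $(\pi-\nu)_+$ is the positive part of $\pi-\nu$, and $\pi\wedge\nu=\pi-(\pi-\nu)_+$. The map ${\rm clip}$ projects onto $[-1,1]$, and $\tilde O$ hides logarithmic factors. Constants are not optimized.

\section{Preliminaries}\label{sec:pre}

Let $\Omega$ be a standard Borel space. A \emph{feature map} is a function $\phi:\Omega\times\Xc\to[-1,1]$ that is measurable in its first argument. A probability measure $\pi$ on $\Omega$ defines the kernel
\[
\kappa_\pi(x,x')=\int\phi(\omega,x)\phi(\omega,x')\,d\pi(\omega).
\]
A \emph{dictionary} is a family $\Pi=\{\pi_1,\dots,\pi_P\}$ of such measures. For example, all normalized continuous shift-invariant kernels on $\RR^d$ share, up to a factor $1/2$, the map $\phi((v,b),x)=\cos(v^{\sf T}x+b)$. Here $b$ is uniform on $[0,2\pi]$ and $v$ follows the spectral measure \cite{rahimi}. Kernels with unrelated feature maps are covered by taking $\Omega$ to be a disjoint union.

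The comparator class is
\[
\Fc=\Big\{x\mapsto\int a(\omega)\phi(\omega,x)\,d\pi(\omega):\ \pi\in\conv\Pi,\ \int a^2\,d\pi\le1\Big\}.
\]
It is the union of the unit balls of the reproducing kernel Hilbert spaces of all convex combinations of the kernels. Every $f\in\Fc$ satisfies $|f|\le1$.

For $0<\alpha<1$, the \emph{truncated Shtarkov sum} of $\Pi$ is
\begin{equation}
S(\alpha)=\inf\{\nu(\Omega):\ (\pi_i-\nu)_+(\Omega)\le\alpha\ \text{ for all } i\in[P]\},
\end{equation}
where $\nu$ ranges over finite nonnegative measures. It satisfies $1-\alpha\le S(\alpha)\le\int\max_i d\pi_i\le P$.

For $0<\lambda\le1$, let $H_\pi=\{\omega:\pi(\{\omega\})\ge\lambda\}$. The \emph{effective dimension} of $\Pi$ is
\begin{equation}
N(\lambda)=\sup_{\pi\in\conv\Pi}N_\pi(\lambda),\qquad N_\pi(\lambda)=|H_\pi|+\frac{\pi(\Omega\setminus H_\pi)}{\lambda}.
\end{equation}
We have $1\le N(\lambda)\le1/\lambda$, with equality on the right if the $\pi_i$ have no atoms. For discrete $\pi$, $N_\pi(\lambda)=\sum_\omega\min\{1,\pi(\{\omega\})/\lambda\}$.

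The hardest feature map is the \emph{universal} one. Its inputs are the measurable functions $x:\Omega\to[-1,1]$, and $\phi(\omega,x)=x(\omega)$. Any other feature map is a restriction of it to a subset of inputs. For finite $\Omega$ it gives weighted linear kernels on a cube, and evaluating a feature means reading a coordinate.

\section{Methods}\label{sec:alg}

The learner knows $\Pi$, $T$ and a loss $\Lc$. In round $t$ it has access to the input $x_t$ only through the values $\phi(\omega,x_t)$ at no more than $D$ points $\omega$. It may choose these points adaptively at any time during the round. It predicts $\hat y_t$ and may then request the label $y_t$, at most $m$ times in total. Past inputs cannot be evaluated again, but memory is unrestricted. Every round counts in
\[
\reg=\sum_{t=1}^T\Lc(\hat y_t,y_t)-\inf_{f\in\Fc}\sum_{t=1}^T\Lc(f(x_t),y_t).
\]
The data sequence is arbitrary and fixed in advance, except when we speak of an \emph{adaptive adversary}. Such an adversary chooses $(x_t,y_t)$ after seeing $\hat y_1,\dots,\hat y_{t-1}$, but does not see the learner's internal state.

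Fix $0<\eps,\delta\le1/2$. We use two conditions on the loss.
\begin{itemize}
\item {\bf (a1)} Each $\Lc(\cdot,y)$ is convex, is $1$-Lipschitz, and has a minimizer in $[-1,1]$.
\item {\bf (a2)} Each $\Lc(\cdot,y)$ has a $2$-Lipschitz derivative.
\end{itemize}
In the \emph{Lipschitz case} we assume (a1) and set $\lambda=\eps^2$. In the \emph{smooth case} we assume both and set $\lambda=\eps$. The absolute and hinge losses fall under the first case. The loss $(u-y)^2/4$ with $|y|\le1$, continued linearly beyond $|u-y|=2$, falls under the second.

Put $\beta=2\eps/\lambda$. In the smooth case let $h_t=\Lc(\cdot,y_t)$. In the Lipschitz case let $h_t(u)=\min_v\{\Lc(v,y_t)+\beta(u-v)^2/2\}$, the Moreau envelope. In both cases $h_t$ satisfies (a1), its derivative is $\beta$-Lipschitz, and
\begin{equation}\label{eq:moreau}
\Lc(u,y_t)-\eps/4\le h_t(u)\le\Lc(u,y_t).
\end{equation}

\subsection{The Proposed OMKL-ES}

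We first suppose that all labels are seen and that $T$ is a power of two. Write $S=S(\eps^2)\ge3/4$ and set
\begin{gather*}
K=1+\log_2T,\qquad \Lambda=\Big\lceil\log_2\frac{300T^3S}{\delta}\Big\rceil,\qquad L=\frac{\eps^2T}{\Lambda^3\ln(eP)},\qquad s=\Big\lceil\frac{2S}{L}\Big\rceil,\\
n=\lceil\Lambda^2/\lambda\rceil+8\Lambda s,\qquad \vartheta=\frac{4\Lambda s}{n}\le\frac12,\qquad \gamma=\frac1{2\beta K}\le1.
\end{gather*}
We assume $L\ge1$. Then $s\le4S$ and $n\le34TS$, and so
\begin{equation}\label{eq:basic}
K\le\Lambda,\qquad \Lambda^3\le\eps^2T,\qquad 8TnK\le e^\Lambda.
\end{equation}

Choose a measure $\nu$ with $\nu(\Omega)\le2S$ and $(\pi_i-\nu)_+(\Omega)\le\eps^2$ for all $i$. Define
\[
\mu=\frac{\nu}{\nu(\Omega)},\qquad \tilde\pi_i=\pi_i\wedge(sL\mu),\qquad w_i=\frac{d\tilde\pi_i}{d(sL\mu)}\in[0,1].
\]
Since $sL\mu\ge\nu$, the nonnegative measure $\pi_i-\tilde\pi_i$ has mass at most $\eps^2$.

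A \emph{window} is a dyadic interval $\{(j-1)2^l+1,\dots,j2^l\}\subseteq[T]$. There are $2T-1$ windows, and each round lies in $K$ of them. The predictor has $nK$ \emph{layers}, divided into $K$ \emph{groups} $G_r=\{(r-1)n+1,\dots,rn\}$. For each group and each window length it keeps a weight vector $v\in\RR^P$, initially all ones. Each round has three steps.

{\em i) Sampling step:} For each window $J$ that starts in this round and each group $r$, take the weights $v$ of group $r$ and length $|J|$, and form
\[
\pi_{r,J}=\frac{\sum_iv(i)\pi_i}{\sum_iv(i)}.
\]
Each layer $k\in G_r$ draws a feature $\omega_{k,J}\sim(1-\vartheta)\pi_{r,J}+\vartheta\mu$. The group also draws $s$ \emph{scouts}. A scout is a pair $(k,\omega)$ with $k$ uniform in $G_r$ and $\omega\sim\mu$. All draws are independent. Scouts are never used to predict.

{\em ii) Local step:} Each pair $(k,J)$ has four \emph{accounts}, whose directions in round $t\in J$ are
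\[
\psi_t=\pm\phi(\omega_{k,J},x_t)\qquad\text{and}\qquad\psi_t=\pm u_t^{k-1}.
\]
An account starts with wealth $V=\gamma e^{-\Lambda}$ and has rate $\eta=\sqrt{\Lambda/|J|}$. It is \emph{open} during $J$ as long as $|J|\ge16\Lambda$ and $V<\gamma$. It \emph{wins} if its wealth reaches $\gamma$. Starting from $u_t^0=0$, compute
\begin{equation}\label{eq:layer}
u_t^k={\rm clip}\Big(u_t^{k-1}+\sum\eta V\psi_t\Big),\qquad k=1,\dots,nK,
\end{equation}
where the sum is over the open accounts of layer $k$. The prediction $\hat y_t$ is $u_t^{nK}$ rounded to the nearest multiple of $1/T$. After receiving $y_t$, set $g_t^k=h_t'(u_t^{k-1})\in[-1,1]$ and update each open account of layer $k$ by
\begin{equation}\label{eq:wealth}
V\leftarrow V(1-\eta g_t^k\psi_t-\eta^2).
\end{equation}

{\em iii) Global step:} For each window $J$ that ends in this round, define
\[
A_{k,J}=\Big\{\omega:\ \Big|\sum_{t\in J}g_t^k\phi(\omega,x_t)\Big|>4\sqrt{\Lambda|J|}\Big\}.
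\]
A scout $(k,\omega)$ of $J$ \emph{succeeds} if $\omega\in A_{k,J}$, which is checked from one running sum. Each group $r$ updates its weights for length $|J|$ by
\begin{equation}\label{eq:prod}
v(i)\leftarrow v(i)\big(1+X_{r,J}(i)\big),\qquad X_{r,J}(i)=\sum w_i(\omega),
\end{equation}
where the sum is over its successful scouts for $J$. Thus one scout gives credit to every kernel that could have produced its feature.

To enforce the budget we add a stopping rule. If, for some $r$ and $J$, the features $\omega_{k,J}$ with $k\in G_r$ take more than $5\Lambda^2N(\lambda)+25\Lambda s$ distinct values, the learner predicts $0$ from then on. A repeated feature is evaluated only once, so every round uses at most
\begin{equation}\label{eq:D}
K^2\big(5\Lambda^2N(\lambda)+26\Lambda s\big)=O\Big(\Lambda^4N(\lambda)+\Lambda^6\frac{S\ln(eP)}{T\eps^2}\Big)
\end{equation}
evaluations.

\subsection{The Proposed AMKL-ES}

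Given $m\le T$ labels, first round $m$ down to a power of two. Divide time into $m$ blocks of length $B=\lceil T/m\rceil$, appending rounds with identically zero loss if needed. Run OMKL-ES with horizon $m$, one of its rounds per block.

At the start of block $j$, perform the sampling step. Throughout the block, predict by \eqref{eq:layer} with the wealths held fixed. Request the label of one uniformly random round $t_j$ of the block. At the end of the block, apply \eqref{eq:wealth} and the global step to the values recorded in round $t_j$.

\section{Regret Analysis}\label{sec:reg}

Each theorem below covers both the Lipschitz case ($\lambda=\eps^2$) and the smooth case ($\lambda=\eps$).

\begin{theorem}\label{thm:up}
There is an absolute constant $C$ with the following property. Take any dictionary and feature map, put $\Lambda_0=\ln(2TS(\eps^2)/\delta)$, and suppose that $C\Lambda_0^3\ln(eP)/\eps^2\le m\le T$. Then AMKL-ES requests at most $m$ labels and evaluates at most
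\[
C\Lambda_0^6\Big(N(\lambda)+\frac{S(\eps^2)\ln(eP)}{m\eps^2}\Big)
\]
features per round. On every fixed sequence, $\reg\le C\eps T$ with probability at least $1-\delta$. In the Lipschitz case with $m=T$, OMKL-ES has the same guarantees against every adaptive adversary.
\end{theorem}

For the lower bounds we use the universal feature map and labels in $[-1,1]$. The loss is $|u-y|$ in the Lipschitz case. In the smooth case it is the Huber loss, equal to $(u-y)^2$ if $|u-y|\le1/2$ and to $|u-y|-1/4$ otherwise.

\begin{theorem}\label{thm:low}
Take any dictionary, and suppose that $10^4/\eps^2\le m\le T$ and
\[
D\le10^{-3}\Big(N(\lambda)+\frac{S(\eps^2)}{m\eps^2\log_2(1/\eps)}\Big).
\]
For every learner with $m$ labels and $D$ features per round, there is a fixed sequence on which $\reg\ge\eps T/200$ with probability at least $1/2$.
\end{theorem}

\begin{theorem}\label{thm:fix}
Take any dictionary without atoms and $T\ge400$. Suppose that a learner chooses its $D$ features, possibly at random, before the first round, and that
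\[
D\le N(\lambda)S(\lambda)/16.
\]
Then, even with all labels, there is a fixed sequence on which $\reg\ge\eps T/200$ with probability at least $1/2$.
\end{theorem}

\begin{remark}
Theorems~\ref{thm:up} and~\ref{thm:low} match up to constants in the regret and logarithmic factors in the budgets. The restriction $m\gtrsim\eps^{-2}$ is the usual one in label-efficient prediction \cite{label}. Theorem~\ref{thm:low} allows any label-selection criterion, so no criterion reduces the worst-case feature count beyond these factors. The benchmark in \cite{hong} is the best single kernel. Theorem~\ref{thm:up} covers it, and the proof of Theorem~\ref{thm:low} applies to it with $\max_iN_{\pi_i}$ in place of $N$. For dictionaries without atoms, the two benchmarks therefore have the same cost.\hfill$\Diamond$
\end{remark}

\begin{remark}\label{rem:inf}
Let $\Pi'$ be an infinite family in which every member $\pi$ satisfies $(\pi-\pi_i)_+(\Omega)\le\eps^2$ for some $i\in[P]$. Then Theorem~\ref{thm:up} also holds with $\Fc$ built from $\Pi'$, as noted after \eqref{eq:main} below. Thus $P$ can be read as a covering number in total variation.\hfill$\Diamond$
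\end{remark}

\begin{remark}
The lower bounds are exact in the dictionary but worst-case in the feature map. A particular map, such as Fourier features in low dimension, may be easier. Also, $D$ counts feature evaluations only. The algorithm further uses $\tilde O(n)$ scalar operations and draws per round, and $O(P)$ operations and density evaluations per successful scout.\hfill$\Diamond$
\end{remark}

\subsection{Proof of Theorem~\ref{thm:up}}

We begin with OMKL-ES, without its stopping rule. Let $\chi=1$ for an adaptive adversary, in which case $\lambda=\eps^2$, and let $\chi=0$ otherwise. By conditioning on the adversary's coins we may take it to be deterministic.

Call a window $J$ \emph{large} for a sequence $z\in[-1,1]^T$ if $|\sum_{t\in J}z_t|>4\sqrt{\Lambda|J|}$. The first two lemmas are deterministic and are proved in Appendix~\ref{app:det}.

\begin{lemma}\label{lem:tree}
If $z$ has $M$ large windows, then $(\sum_{t=1}^Tz_t)^2\le16\Lambda T(1+M)$.
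\end{lemma}

\begin{lemma}\label{lem:profit}
Let $\pm\psi$ be opposite directions of $(k,J)$. If $|\sum_{t\in J}g_t^k\psi_t|>4\sqrt{\Lambda|J|}$, one of these two accounts wins. Moreover, if $W_k$ accounts of layer $k$ win, then
\[
\sum_th_t(u_t^k)\le\sum_th_t(u_t^{k-1})-\gamma W_k+8T\gamma e^{-\Lambda}.
\]
\end{lemma}

Fix a group $r$. Let $W=\sum_{k\in G_r}W_k$, let $E^\star$ be the set of its successful scouts, and put
\[
U=\sum_{k\in G_r}\sum_J\pi_{r,J}(A_{k,J}),\qquad U_\mu=\sum_{k\in G_r}\sum_J\mu(A_{k,J}).
\]
The next lemma says that the learned mixtures find correlated features nearly as often as any one kernel would.

\begin{lemma}\label{lem:scout}
With probability at least $1-(2K+1)e^{-\Lambda}$, we have $|E^\star|\le2sU_\mu/n+\Lambda$ and
\[
\frac1n\sum_{k\in G_r}\sum_J\tilde\pi_i(A_{k,J})\le\frac{3U}{n}+\frac{6\eps^2T}{\Lambda}\qquad\text{for all }i\in[P].
\]
\end{lemma}
\begin{IEEEproof}
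See Appendix~\ref{app:scout}.
\end{IEEEproof}

We must also convert these probabilities into actual wins. The difficulty is that $A_{k,J}$ may depend on $\omega_{k,J}$. This feature affects later layers, hence the scouts, hence the features that earlier layers draw for shorter windows. Apart from the adversary, however, all of this feedback passes through $E^\star$.

\begin{lemma}\label{lem:bet}
With probability at least $1-e^{-\Lambda}$,
\[
\tfrac12\big((1-\vartheta)U+\vartheta U_\mu\big)\le W+\Lambda|E^\star|+\Lambda+1+\chi T\Lambda.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:bet}.
\end{IEEEproof}

Assume that both lemmas hold for all groups. The choice of $\vartheta$ gives $\Lambda|E^\star|\le\vartheta U_\mu/2+\Lambda^2$. The terms in $U_\mu$ therefore cancel, leaving
\begin{equation}\label{eq:U}
U\le4(W+3\Lambda^2+\chi T\Lambda).
\end{equation}

{\em Regret of one group.} Fix any $f=\int a\phi\,d\pi\in\Fc$ and define
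\[
e_k=\sum_t\big(h_t(u_t^k)-h_t(f(x_t))\big)-8kT\gamma e^{-\Lambda}.
\]
We have $e_0\le T$. By Lemma~\ref{lem:profit}, $e_k$ is nonincreasing and $\Delta_r:=e_{(r-1)n}-e_{rn}\ge\gamma W$. Hence
\begin{equation}\label{eq:W}
\frac Wn\le\frac{2\beta K\Delta_r}{n}\le\frac{4\eps\Delta_r}{\Lambda}.
\end{equation}
Let $Z_k(\omega)=\sum_tg_t^k\phi(\omega,x_t)$. Integrate Lemma~\ref{lem:tree} against $\tilde\pi_i$, and use $|Z_k|\le T$ for $\pi_i-\tilde\pi_i$. This gives
\[
\int Z_k^2\,d\pi_i\le\eps^2T^2+16\Lambda T\Big(1+\sum_J\tilde\pi_i(A_{k,J})\Big).
\]
Average over the group and apply Lemma~\ref{lem:scout} and \eqref{eq:U}:
\begin{align}
\frac1n\sum_{k\in G_r}\int Z_k^2\,d\pi_i
&\le97\eps^2T^2+16\Lambda T+\frac{192\Lambda T}{n}(W+3\Lambda^2+\chi T\Lambda)\nonumber\\
&\le881\eps^2T^2+768\eps T\Delta_r\ \le\ 900\,\eps T(\eps T+\Delta_r).\label{eq:main}
\end{align}
The second line uses \eqref{eq:basic}, \eqref{eq:W} and $\chi\Lambda^2/n\le\eps^2$. In the setting of Remark~\ref{rem:inf}, replacing $\pi_i$ by a member of $\Pi'$ adds at most $\eps^2T^2$, so the final bound is unchanged. By linearity that bound also holds for the mixture $\pi$.

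Next let $Y_k=\sum_tg_t^ku_t^{k-1}$. Lemmas~\ref{lem:tree} and~\ref{lem:profit} give $Y_k^2\le16\Lambda T(1+W_k)$, so the group average of $Y_k^2$ also satisfies the final bound in \eqref{eq:main}. For $k\in G_r$, convexity and the Cauchy--Schwarz inequality yield
\[
e_{rn}\le e_{k-1}\le\sum_tg_t^k\big(u_t^{k-1}-f(x_t)\big)\le|Y_k|+\Big(\int Z_k^2\,d\pi\Big)^{1/2}.
\]
Averaging over $k$ and using Jensen's inequality, we obtain
\begin{equation}\label{eq:rec}
e_{rn}\le60\sqrt{\eps T(\eps T+\Delta_r)}.
\end{equation}

{\em Regret of the cascade.} Suppose that $e_{Kn}>7200\eps T$. Then $e_{rn}>7200\eps T$ for all $r$, and \eqref{eq:rec} gives $e_{rn}^2\le e_{rn}^2/2+e_{rn}\Delta_r/2$. Thus $\Delta_r\ge e_{rn}$, that is, $e_{rn}\le e_{(r-1)n}/2$. It follows that $e_{Kn}\le T/2^K<1\le\eps T$, a contradiction. The correction term in $e_{Kn}$ is at most $1$ by \eqref{eq:basic}, and rounding the predictions costs at most $1$. The events that we assumed do not depend on $f$. Together with \eqref{eq:moreau}, this proves $\reg\le7203\eps T$.

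{\em The stopping rule.} Fix $r$ and $J$, condition on the past, and write $\pi=\pi_{r,J}$. The number of draws $\omega_{k,J}$ outside $H_\pi$ is binomial with mean at most
\[
\vartheta n+n\,\pi(\Omega\setminus H_\pi)\le12\Lambda s+2\Lambda^2N(\lambda).
\]
A Bernoulli variable $\zeta$ with mean $p$ satisfies $\EE e^{\zeta-2p}\le1$. So this number exceeds twice its mean plus $\Lambda$ with probability at most $e^{-\Lambda}$. Otherwise the stopping rule is not triggered, because $|H_\pi|\le N(\lambda)$. The total probability of all failures is at most $K(2K+2+2T)e^{-\Lambda}\le\delta/2$. With \eqref{eq:D}, this proves the claims for OMKL-ES. If $T$ is not a power of two, append fewer than $T$ rounds with zero loss.

{\em Fewer labels.} For large enough $C$, the hypothesis on $m$ ensures $L\ge1$ at horizon $m$, and \eqref{eq:D} gives the feature count. Fix the data and an $f\in\Fc$ whose loss is within $1$ of the infimum. Put $R_t=\Lc(\hat y_t,y_t)-\Lc(f(x_t),y_t)\in[-2,2]$.

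Given $t_1,\dots,t_m$, OMKL-ES faces a fixed sequence. Hence $\sum_jR_{t_j}\le7203\eps m$ with probability at least $1-\delta/2$. The predictor used in block $j$ is independent of $t_j$, so the conditional mean of $BR_{t_j}$ is the sum of $R_t$ over the block. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/2$,
\[
\sum_tR_t\le B\sum_jR_{t_j}+2B\sqrt{2m\ln(2/\delta)}.
\]
Since $Bm\le2T$ and $\ln(2/\delta)\le\eps^2m$, the right side is $O(\eps T)$.\hfill$\blacksquare$

\subsection{Proofs of Theorem~\ref{thm:low} and Theorem~\ref{thm:fix}}

We may assume $|\hat y_t|\le1$, because clipping does not increase either loss. The sequences below are random but independent of the learner, so averaging yields a fixed one. We need two lemmas, both proved in Appendix~\ref{app:low}. The first turns a large Shtarkov sum into many disjoint places where a signal can be hidden.

\begin{lemma}\label{lem:pack}
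For $0<\alpha<1$ there are $I\subseteq[P]$ and disjoint sets $B_i\subseteq\Omega$, $i\in I$, such that $\pi_i(B_i)\ge\alpha$ for all $i\in I$ and $\sum_{i\in I}\pi_i(B_i)\ge S(\alpha)$.
\end{lemma}

\begin{lemma}\label{lem:rep}
Let $T\ge400$ and $\pi\in\conv\Pi$, and suppose that $k$ disjoint sets each have $\pi$-mass at least $\lambda$. There is a random sequence on which every learner that evaluates features in at most $k/2$ of these sets per round has $\reg\ge\eps T/200$ with probability at least $3/4$.
\end{lemma}

To prove Theorem~\ref{thm:low}, put $c=10^{-3}$. One of the following two cases holds.

{\em Case 1: $D\le2cN(\lambda)$.} Choose $\pi\in\conv\Pi$ with $N_\pi(\lambda)\ge N(\lambda)/2$. All atoms outside $H_\pi$ have mass below $\lambda$, so $\Omega\setminus H_\pi$ has a finite partition into sets of mass below $\lambda$. Merge these greedily into sets with mass in $[\lambda,2\lambda)$, leaving a remainder of mass below $\lambda$. Adding the points of $H_\pi$ as singletons gives $k\ge(N_\pi(\lambda)-1)/2$ disjoint sets of mass at least $\lambda$. Also $k\ge1$, and so $k\ge N_\pi(\lambda)/3$. Hence $D\le k/2$, and Lemma~\ref{lem:rep} applies.

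{\em Case 2: $D\le2cS(\eps^2)/(m\eps^2\log_2(1/\eps))$.} Apply Lemma~\ref{lem:pack} with $\alpha=\eps^2$. The masses $\pi_i(B_i)$ fall into at most $3\log_2(1/\eps)$ ranges $[p,2p)$ with $p\in[\eps^2,1]$. So, after renumbering, there are such a $p$ and sets $B_1,\dots,B_k$ with $\pi_j(B_j)\ge p$ and $kp\ge S(\eps^2)/(6\log_2(1/\eps))$. Consequently
\begin{equation}\label{eq:Dk}
\frac Dk\le\frac{12cp}{m\eps^2}\le12c\sqrt p.
\end{equation}

Let $x_t$ equal $\xi_{t,j}$ on $B_j$ and $0$ outside these sets, where the $\xi_{t,j}$ are independent uniform signs. Put $\rho=\eps/(2\sqrt p)\le1/2$. Under $\PP_j$, the label $y_t\in\{\pm1\}$ has conditional mean $\rho\xi_{t,j}$ given $x_t$. Under $\PP_0$ it is an independent uniform sign. Rounds are independent in all cases. Taking $a=\sqrt p\,\mathbf 1_{B_j}/(2\pi_j(B_j))$ shows that some $f_j\in\Fc$ has $f_j(x_t)=\sqrt p\,\xi_{t,j}/2$.

For $y=\pm1$ and $|u|\le1$, each of our two losses is at least a constant minus $uy$, with equality when $|u|\le1/2$. Therefore
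\begin{equation}\label{eq:lin}
\reg\ge\sum_ty_tf_j(x_t)-\sum_ty_t\hat y_t.
\end{equation}

Let $Q_j$ count the rounds in which a feature in $B_j$ is evaluated, and let $Q_j'$ count the labeled ones among them. Since $\sum_jQ_j\le TD$ and $\sum_jQ_j'\le mD$, some $j$ satisfies
\[
\EE_0Q_j/T+\EE_0Q_j'/m\le2D/k.
\]
Fix this $j$. Under both $\PP_0$ and $\PP_j$, every newly observed sign is conditionally uniform, with one exception. The second member of a pair $(\xi_{t,j},y_t)$ to be revealed has mean $\pm\rho$ under $\PP_j$. By the chain rule and \eqref{eq:Dk}, the laws of the learner's observations satisfy
\[
{\rm KL}(\PP_0\|\PP_j)=-\tfrac12\ln(1-\rho^2)\,\EE_0Q_j'\le\rho^2\,\frac{2mD}{k}\le6c.
\]
Markov's inequality gives $\PP_0(Q_j>\sqrt p\,T/4)\le96c$. Pinsker's inequality then gives $\PP_j(Q_j>\sqrt p\,T/4)\le96c+\sqrt{3c}\le1/4$.

Under $\PP_j$, the first sum in \eqref{eq:lin} has mean $\eps T/4$ and variance at most $T$. For the second, condition on all earlier rounds and on what the learner knows when it predicts. The mean of $y_t\hat y_t$ is then $0$ if $\xi_{t,j}$ is unread, and at most $\rho$ otherwise. So the second sum is at most $\rho Q_j$ plus a martingale of variance at most $T$.

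By Chebyshev's inequality, each of the two fluctuations exceeds $\eps T/32$ with probability at most $1024/(\eps^2T)\le1/8$. Hence, with probability at least $1/2$,
\[
\reg\ge\eps T/4-\eps T/8-\eps T/16=\eps T/16.
\]
This proves Theorem~\ref{thm:low}.

For Theorem~\ref{thm:fix}, recall that $N(\lambda)=1/\lambda$ and apply Lemma~\ref{lem:pack} with $\alpha=\lambda$. Split each $B_i$ into $k_i=\lfloor\pi_i(B_i)/\lambda\rfloor$ sets of $\pi_i$-mass at least $\lambda$. Then $\sum_ik_i\ge S(\lambda)/(2\lambda)\ge8D$. So for some $i$, the expected number of the learner's features in $B_i$ is at most $k_i/8$. With probability at least $3/4$ the number is at most $k_i/2$. Conditionally on such features, Lemma~\ref{lem:rep} applies to $\pi_i$. The regret bound thus holds with probability at least $9/16$.\hfill$\blacksquare$

\section{Examples}\label{sec:ex}

Our results are theoretical, and we report no experiments. We instead evaluate the bounds on three dictionaries, assuming throughout that $m$ is as large as the theorems require.

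\begin{example}[Gaussian bandwidths]
Consider Gaussian kernels on $\RR^d$ with bandwidths in $[\sigma_0,\sigma_1]$, as in \cite{hong,shen}. The direction of the frequency $v$ is uniform, and $\ln\|v\|$ follows a unimodal location family with shift $-\ln\sigma$. Its peak density is $2(d/2e)^{d/2}/\Gamma(d/2)\le\sqrt{d/\pi}$, by Stirling's bound. Integrating the envelope gives
\[
S(\alpha)\le1+\sqrt{d/\pi}\,\ln(\sigma_1/\sigma_0),
\]
however fine the grid of bandwidths is.\hfill$\Diamond$
\end{example}

\begin{example}[Learning a metric]
Consider all kernels $\exp(-(x-x')^{\sf T}\Sigma(x-x')/2)$ with $0\prec\Sigma\preceq I$ and $\det\Sigma\ge M^{-2}$. Each spectral density is at most $M$ times the standard normal density, so $S(\alpha)\le M$. All eigenvalues of $\Sigma$ are at least $M^{-2}$. A net of these matrices with spacing ${\rm poly}(\eps/(dM))$ therefore satisfies Remark~\ref{rem:inf}, with $\ln P=O(d^2\ln(dM/\eps))$. The whole family is learned with $\tilde O(1/\lambda+d^2M/(m\eps^2))$ features per round, although the net is exponentially large.\hfill$\Diamond$
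\end{example}

\begin{example}[Overlapping groups of attributes]
Let $\Omega=[d]$, $x\in[-1,1]^d$ and $\phi(\omega,x)=x_\omega$. Let each $\pi_i$ be uniform on a set of $q$ coordinates, and suppose that some of these sets partition $[d]$. This is a group-sparse version of learning with limited attribute observation \cite{hazan}, with the limit also imposed at prediction time. Here $N(\lambda)=\min\{d,1/\lambda\}$ and $(1-\alpha)d/q\le S(\alpha)\le d/q$. Up to the logarithmic factors in our theorems,
\[
\min\{d,1/\lambda\}+\frac{d}{qm\eps^2}
\]
attributes per round are necessary and sufficient, whatever the overlaps are.\hfill$\Diamond$
\end{example}

\section{Concluding Remarks}\label{sec:con}

The feature cost of a kernel dictionary is determined by its effective dimension and its truncated Shtarkov sum. Dependencies among kernels reduce the cost of searching to the extent that they shrink the envelope. Adaptive kernel selection makes the two costs add, whereas fixed features make them multiply.

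Three questions remain open. The first is the right logarithmic factors, especially the factor $\ln P$ for exponentially large dictionaries. The second is the cost of smooth losses against adaptive adversaries, where our bounds place the first term between $N(\eps)$ and $N(\eps^2)$. The third is a characterization that also exploits the structure of a particular feature map.

\appendices

\section{Proofs of Lemma~\ref{lem:tree} and Lemma~\ref{lem:profit}}\label{app:det}

For Lemma~\ref{lem:tree}, start from the window $[T]$ and repeatedly split a large window into its two halves. Singletons are never large. After at most $M$ splits we have a partition of $[T]$ into at most $M+1$ windows, none of them large. Summing over this partition and using the Cauchy--Schwarz inequality gives
\[
\Big|\sum_tz_t\Big|\le\sum_J4\sqrt{\Lambda|J|}\le4\sqrt{\Lambda T(M+1)}.
\]

For the first claim of Lemma~\ref{lem:profit}, the hypothesis forces $|J|>16\Lambda$, so $\eta\le1/4$. Choose the sign of $\psi$ so that $z_t=-g_t^k\psi_t$ has $\sum_{t\in J}z_t>4\sqrt{\Lambda|J|}$. The inequality $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$ gives $\ln(1+\eta z_t-\eta^2)\ge\eta z_t-3\eta^2$. If this account never won, it would be updated throughout $J$ and its log-wealth would grow by at least $4\Lambda-3\Lambda=\Lambda$. Its final wealth would then be at least $\gamma$, a contradiction.

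For the second claim, note that wealths stay positive. Clipping does not increase $h_t$, because $h_t$ is convex with a minimizer in $[-1,1]$. At most $4K$ accounts of a layer are open at a time. Smoothness and the Cauchy--Schwarz inequality therefore give
\[
h_t(u_t^k)-h_t(u_t^{k-1})\le\sum\big(\eta Vg_t^k\psi_t+2\beta K\eta^2V^2\big)\le\sum\big(\eta Vg_t^k\psi_t+\eta^2V\big).
\]
The sums are over open accounts, for which $2\beta KV=V/\gamma<1$. By \eqref{eq:wealth}, the last sum is the decrease in the layer's total wealth in round $t$. Now sum over $t$. The layer has fewer than $8T$ accounts, each starting with $\gamma e^{-\Lambda}$, and their final wealths total at least $\gamma W_k$.

\section{Proof of Lemma~\ref{lem:scout}}\label{app:scout}

The scouts of a window affect no prediction and no other draw until the window ends. We may therefore reveal them at that time. Given the history just before they are revealed, they are independent and have their original law, while $\pi_{r,J}$ and the sets $A_{k,J}$ are determined. This remains true for an adaptive adversary. Expectations below are conditional on that history.

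Each scout of $J$ succeeds with probability $\frac1n\sum_{k\in G_r}\mu(A_{k,J})$. Order the windows by their last rounds, breaking ties in a fixed way. The bound $\EE e^{\zeta-2p}\le1$ for Bernoulli variables shows that $\exp(|E^\star|-2sU_\mu/n)$ is the final value of a nonnegative supermartingale that starts at $1$. By Markov's inequality, the first claim fails with probability at most $e^{-\Lambda}$.

Next, $X=X_{r,J}(i)$ is a sum of $s$ independent variables in $[0,1]$, with total mean
\[
b=b_J(i)=\frac1{nL}\sum_{k\in G_r}\tilde\pi_i(A_{k,J})\le1.
\]
For $z\in(0,1]$ and $x\in[0,1]$, convexity gives $z^x\le1-(1-z)x$. Hence
\[
\EE\frac1{1+X}=\int_0^1\EE z^X\,dz\le\int_0^1e^{-(1-z)b}\,dz\le1-\frac b2+\frac{b^2}6\le e^{-b/3}.
\]

Fix a window length, and let the following sums run over the successive windows of that length. Let $\bar b_J$ be the average of the $b_J(i)$ under the normalized weights used for $J$. By \eqref{eq:prod} and the last display,
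\[
\frac1{v(i)}\exp\Big(\frac13\sum_Jb_J(i)\Big)\qquad\text{and}\qquad\frac{\sum_iv(i)}{P}\exp\Big(-\sum_J\bar b_J\Big)
\]
are nonnegative supermartingales that start at $1$. So with probability at least $1-2e^{-\Lambda}$, the final weights satisfy, for all $i$,
\[
\frac13\sum_Jb_J(i)-\Lambda-\ln P\ \le\ \ln v(i)\ \le\ \sum_J\bar b_J+\Lambda+\ln P.
\]
Thus $\sum_Jb_J(i)\le3\sum_J\bar b_J+6\Lambda\ln(eP)$. Sum this over the $K$ lengths and multiply by $L$. Since $\tilde\pi_i\le\pi_i$, the sum of $L\bar b_J$ over all windows is at most $U/n$. Finally, $6KL\Lambda\ln(eP)\le6\eps^2T/\Lambda$, which gives the second claim.

\section{Proof of Lemma~\ref{lem:bet}}\label{app:bet}

Generate all randomness in advance. The scouts have a fixed law. Give each pair $(k,J)$ an independent seed, consisting of one sample from each of $\mu,\pi_1,\dots,\pi_P$ and a uniform variable that selects among them according to the current mixture. Identify $E^\star$ with a subset of the fewer than $2Ts$ scout indices of group $r$.

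Fix a data sequence $\mathcal D$ and a subset $E$ of these indices. Consider the modified run on $\mathcal D$ in which group $r$ computes \eqref{eq:prod} as if exactly the scouts in $E$ had succeeded. Condition on all scouts and on the seeds of earlier groups. In the modified run the measures
\[
q_J=(1-\vartheta)\pi_{r,J}+\vartheta\mu
\]
are then deterministic, and $A_{k,J}$ depends only on seeds of layers below $k$.

Reveal the seeds of group $r$ in order of increasing layer. The indicator $\zeta_{k,J}$ of the event $\omega_{k,J}\in A_{k,J}$ has conditional mean $q_J(A_{k,J})$. A Bernoulli variable $\zeta$ with mean $p$ satisfies $\EE e^{p/2-\zeta}\le1$. Therefore
\[
M_{\mathcal D,E}=\exp\Big(\sum_{k\in G_r}\sum_J\big(\tfrac12q_J(A_{k,J})-\zeta_{k,J}\big)\Big)
\]
has expectation at most $1$.

If $\chi=0$, only one data sequence can occur. If $\chi=1$, the data are determined by the rounded predictions, so at most $(2T+1)^T\le e^{T\Lambda}$ sequences can occur. Summing over these and over all $E$, and using \eqref{eq:basic},
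\[
\EE\sum_{\mathcal D,E}e^{-\Lambda|E|}M_{\mathcal D,E}\le e^{\chi T\Lambda}(1+e^{-\Lambda})^{2Ts}\le e^{\chi T\Lambda+1}.
\]
So with probability at least $1-e^{-\Lambda}$, every term of the sum is at most $e^{\chi T\Lambda+1+\Lambda}$.

The actual run coincides with the modified run for the realized data and $E=E^\star$. In that run $\sum q_J(A_{k,J})=(1-\vartheta)U+\vartheta U_\mu$, and $\sum\zeta_{k,J}\le W$ by Lemma~\ref{lem:profit}. Taking the logarithm of this term proves the lemma.

\section{Proofs of Lemma~\ref{lem:pack} and Lemma~\ref{lem:rep}}\label{app:low}

For Lemma~\ref{lem:pack}, let $p_i$ be the density of $\pi_i$ with respect to $\sum_j\pi_j$. All integrals are with respect to that measure. Choose $I\subseteq[P]$ to maximize
\[
\int\max_{i\in I}p_i-\alpha|I|,
\]
where an empty maximum is $0$. The set $I$ is nonempty, because a singleton has value $1-\alpha>0$. Partition $\Omega$ into sets $B_i$, $i\in I$, according to the first index that attains the maximum.

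Adding an index cannot increase the objective, so $\int(p_j-\max_{i\in I}p_i)_+\le\alpha$ for every $j$. The measure with density $\max_{i\in I}p_i$ is thus feasible in the definition of $S(\alpha)$, and its mass is $\sum_{i\in I}\pi_i(B_i)$. Removing an index $i\in I$ cannot increase the objective either, so
\[
\alpha\le\int\Big(p_i-\max_{j\in I\setminus\{i\}}p_j\Big)_+\le\pi_i(B_i).
\]

For Lemma~\ref{lem:rep}, call the sets $B_1,\dots,B_k$. Let $x_t$ equal an independent uniform sign $\xi_{t,j}$ on each $B_j$ and $0$ elsewhere, and let
\[
y_t=\sqrt{\lambda/k}\,\sum_{j=1}^k\xi_{t,j}.
\]
Then $|y_t|\le\sqrt{\lambda k}\le1$. The function $a=\sqrt{\lambda/k}\sum_j\mathbf 1_{B_j}/\pi(B_j)$ has $\int a^2\,d\pi\le1$ and defines a comparator with zero loss.

When the learner predicts, some number $k'\ge k/2$ of the signs are unread. They are conditionally independent and uniform. Their sum $Z$ has $\EE Z^2=k'$ and $\EE Z^4\le3k'^2$, so the Paley--Zygmund inequality gives $\PP(Z^2\ge k'/2)\ge1/12$. By the symmetry of $Z$, whatever the prediction is, $|\hat y_t-y_t|\ge\sqrt\lambda/2$ has conditional probability at least $1/24$.

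Such a round costs at least $\eps/4$ under either loss. The number of such rounds stochastically dominates a ${\rm Binomial}(T,1/24)$ variable. By Chebyshev's inequality it is at least $T/48$ with probability at least $1-96/T\ge3/4$. On that event $\reg\ge\eps T/192$.

\end{document}
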